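\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\bP}{\overline{\mathcal P}}

\title{\bf Convolution factors of singular laws\\ on the cone of positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
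\maketitle

\noindent{\small\textbf{Abstract.}
We study the convolution factors, within the cone of positive semidefinite real
matrices, of an arbitrary probability law carried by the matrices of rank at most
$k$. Whatever the size of the matrices, there are at most $2^k$ factors up to
equality on a subspace whose codimension is bounded in terms of $k$. There are at
most $2^k$ factors altogether if the law has all exponential moments and keeps
rank $k$ on every subspace of codimension at most a constant $C_k$, or if its
atomic part keeps rank $k$ on these subspaces. We then consider the law of
$u_1u_1^T+\dots+u_ku_k^T$, where the $u_i$ are independent symmetric random
vectors, with no assumption on moments or densities. Its only factors are the
laws of the partial sums, unless some $u_i$ lies in a subspace of dimension at
most $3k^2$, or two of the $u_i$ have the same, possibly degenerate, Gaussian law
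on a subspace of codimension at most $11k^5$. The singular Riesz laws show that
the Gaussian exception does occur.}

\medskip
\noindent Key words: Arithmetic of probability laws; Riesz distribution; Wishart
distribution; exponential family; Gram matrix; characterization of the Gaussian law.

\section{Introduction}

A Wishart matrix with $k$ degrees of freedom is a sum
\[
u_1u_1^T+\dots+u_ku_k^T,
\]
where the $u_i$ are independent centred Gaussian vectors of $\R^n$ with the same
covariance. For $k<n$ its law lives on the boundary of the cone of positive
matrices, and this restricts the ways in which it can be written as a
convolution. L\'evy (1948) found that it is indecomposable when $k=1$, a result
extended by Shanbhag (1974). The theorem of Gindikin (1975) determines its real
convolution powers; see also Shanbhag (1988), Peddada and Richards (1991) and
Casalis and Letac (1994). The Riesz measures have a vector parameter and give many
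more factorizations. They have been studied by Hassairi and Lajmi (2001) on
symmetric cones, and by Ishi (2000), Boutouria and Hassairi (2009) and Graczyk and
Ishi (2014) on homogeneous cones. In particular, Boutouria and Hassairi build a
Riesz measure as a convolution product indexed by vertices of a partially ordered
set, and they approach the Gindikin set by splitting off one factor at a time. For
$k\geq2$, such results concern factors taken from a prescribed parametric family.
They do not say what other factors a singular law may have, nor whether the
continuous families of factorizations found among Riesz laws occur for other laws
as well. Questions of this kind also arise when a sample covariance matrix is to
be split into independent parts (see Dharamshi et al.\ (2024)).

We treat these questions without any parametric assumption. The guiding fact is
that, in high dimension, a law carried by the matrices of rank at most $k$ behaves
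under convolution like a polynomial of degree $k$. We first prove that such a law
has at most $2^k$ factors in the cone, up to equality on a subspace whose
codimension is bounded in terms of $k$ alone (Theorem~\ref{classes}). We next
prove that it has at most $2^k$ factors altogether if it has all exponential
moments and its support keeps rank $k$ on every subspace of suitably bounded
codimension, or if its set of atoms has the latter property (Theorem~\ref{finite}).
Our third result concerns the sum displayed above for arbitrary independent
symmetric vectors. On a subspace of codimension at most $2k^2$, every factor is
the law of a partial sum, and the order $k^2$ is optimal. If a factor is not
exactly such a law, then either one vector lies in a subspace of dimension at most
$3k^2$, or two of the vectors have the same Gaussian law on a subspace of
codimension at most $11k^5$ (Theorem~\ref{main}). When no vector has a Gaussian
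projection of that codimension, the decomposition into indecomposable laws is
unique, and the law of the sum determines the laws of the vectors up to order.
This is an analogue, for Gram matrices, of the theorem of Darmois and Skitovich on
linear forms (see Kagan, Linnik and Rao (1973)).

Two ingredients come from earlier work on the Wishart law: the expectations of
minors, used by Shanbhag (1988) and by Casalis and Letac (1994), and the addition
of ranks, used by Letac and Massam (2011). We collect the expected minors into a
polynomial over an exterior algebra, in which matrices of large rank behave like
independent variables, in the spirit of Ananyan and Hochster (2020). We then let
the law run through its natural exponential family. Two distinct factors whose
means always differ by a matrix of small rank lead to a Riccati equation. Its
solution is governed by a determinant of the same form as in the Laplace transform
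of a Gaussian quadratic map, and this is how the Gaussian law enters.

\section{Laws of bounded rank and the exterior algebra}

This section fixes the notation and collects the algebra needed later.

Let $V=\R^n$. For a subspace $K$, let $\Pi_K$ be the orthogonal projection on
$K$, let $\cS(K)$ be the space of symmetric matrices with range in $K$, and let
$\cP(K)$ be the open cone of those which are positive definite on $K$. We put
$\cP=\cP(V)$ and $x_K=\Pi_Kx\Pi_K$. Gradients refer to the inner product
$\tr(xy)$. We often use the elementary relations
\begin{align}
\rk(x+y)&=\rk x+\rk y_{\ker x} &&(x,y\in\bP),\label{add}\\
\rk x&\leq\rk x_K+2\codim K &&(x\in\cS(V)).\label{compress}
\end{align}

A \emph{law} is a probability measure $\mu$ on $\bP$. Its \emph{rank} is the
largest rank of a matrix in its support, and $\mu_K$ is its image under
$x\mapsto x_K$. It \emph{has all exponential moments} if
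$\int e^{s\tr x}\mu(dx)<\infty$ for all $s$. A law $\nu$ is a \emph{factor} of
$\mu$ if $\mu=\nu*\nu'$ for some law $\nu'$. Both $\delta_0$ and $\mu$ count as
factors. A factor has rank at most that of $\mu$, and it has all exponential
moments when $\mu$ does.

For $\theta\in\cP$ we set
\[
L_\mu(\theta)=\int e^{-\tr(\theta x)}\mu(dx),\qquad
\mu^\theta(dx)=\frac{e^{-\tr(\theta x)}}{L_\mu(\theta)}\,\mu(dx),\qquad
m_\mu=-\nabla\log L_\mu .
\]
Thus $\mu^\theta$ belongs to the natural exponential family of $\mu$ and has mean
$m_\mu(\theta)$. It has the same null sets as $\mu$ and tends weakly to $\mu$ as
$\theta\to0$. The function $L_\mu$ is positive and analytic on $\cP$. Since a
proper analytic subset of a connected open set is negligible, we have the
following principle.

\begin{remark}\label{analytic}
Suppose that finitely many analytic matrix functions are given on a connected open
set, and that at each point one of them has rank at most $\rho$. Then one of them
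has rank at most $\rho$ everywhere.
\end{remark}

Let $\Lambda$ be the exterior algebra of $V\oplus V$. It has the anticommuting
generators $\varphi_a=(e_a,0)$ and $\psi_a=(0,e_a)$, where $(e_a)$ is any
orthonormal basis of $V$. Let $R_d$ be its component of degree $2d$. Then
$R=\bigoplus_dR_d$ is a commutative graded algebra, in which we give $R_d$ the
degree $d$. Let $\Psi$ be the symmetric matrix with entries
$\frac12(\varphi_a\psi_b+\varphi_b\psi_a)$. We identify $x\in\cS(V)$ with
\[
\tr(x\Psi)=\sum_{a,b}x_{ab}\varphi_a\psi_b\in R_1 ,
\]
and products and powers of matrices viewed in $R$ are taken in $R$.
Diagonalization shows that $x^d=0$ when $d>\rk x$. If $A$ is a set of $d$ indices,
the coefficient of $\prod_{a\in A}\varphi_a\psi_a$ in $x^d/d!$ is the corresponding
principal minor of $x$.

\begin{definition}
For a positive analytic function $f$ near $\theta\in\cS(V)$, we put
\[
c_f(t)=\frac{f(\theta+t\Psi)}{f(\theta)}=1+t\,\nabla\log f(\theta)+\dots\in R[t],
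\]
where the numerator is given by the Taylor series, which terminates. The point
$\theta$ will be clear from the context. We write $c_\mu$ for $c_{L_\mu}$.
\end{definition}

The coefficient of $t^d$ in $c_f$ lies in $R_d$, and $c_{fg}=c_fc_g$. For a law,
$c_\mu(t)=\int\exp(-tx)\,\mu^\theta(dx)$. Principal minors are nonnegative on $\bP$,
so
\begin{equation}\label{degree}
\deg c_\mu=\rk\mu,\qquad c_{\nu*\nu'}=c_\nu c_{\nu'} .
\end{equation}
In particular $c_\mu(t)=1-tm_\mu(\theta)$ when $\rk\mu\leq1$. The same
constructions on a subspace $K$ give an algebra $R(K)$. The projection $\Pi_K$
induces a homomorphism $R\to R(K)$, called restriction to $K$. It sends $x$ to
$x_K$, and it sends $c_f$ to the polynomial attached at $0$ to the function
$P\mapsto f(\theta+P)$ on $\cS(K)$.

The first lemma is the classical Lefschetz property of an exterior algebra.

\begin{lemma}\label{lefschetz}
i) If $x\in\cS(V)$, $0\neq\sigma\in R_d$ and $x\sigma=0$, then $\rk x\leq2d$.

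ii) Let $p\leq k$, and let $g_1,\dots,g_p\in\cS(V)$ have pairwise differences of
rank greater than $2k$. Let $y_1,\dots,y_p$ be all in $R_0$ or all in $R_1$. If
$\sum_ag_a^dy_a=0$ for $0\leq d<p$, then every $y_a$ is zero.
\end{lemma}

\begin{proof}
i) After a change of basis in $V\oplus V$, we have
$x=\sum_{a\leq\rho}\varphi_a\psi_a$ with $\rho=\rk x$. Declare the monomials
orthonormal and let $U$ be multiplication by $x$. On a monomial containing $q$ of
the generators $\varphi_a,\psi_a$ with $a\leq\rho$, the operator $U^*U-UU^*$ acts
by the scalar $\rho-q$. Hence $\|x\sigma\|^2\geq(\rho-2d)\|\sigma\|^2$.

ii) Combining the relations with the coefficients of $\prod_{b\neq a}(z-g_b)$
gives $y_a\prod_{b\neq a}(g_a-g_b)=0$. By i), the differences can be cancelled one
at a time.
\end{proof}

The second lemma is a form of the equivariant Chevalley formula of Schubert
calculus (see Knutson and Tao (2003)). We prove it with exterior powers, in the
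manner of Laksov and Thorup (2007).

\begin{lemma}\label{chevalley}
Let $\mathcal B$ be a commutative graded algebra and $g_1,\dots,g_q\in\mathcal B_1$.

i) Let $\chi(z)=z^p-mz^{p-1}+\cdots$ divide $\prod_i(z-g_i)$, the coefficient of
$z^{p-d}$ being in $\mathcal B_d$. For every $\sigma_0\neq0$ in $\mathcal B$, there
are a set $I$ of $p$ indices and a homogeneous $\sigma$ of degree at most $p(q-p)$
such that
\[
\sigma\sigma_0\neq0,\qquad\Big(m-\sum_{i\in I}g_i\Big)\sigma\sigma_0=0 .
\]

ii) Let $N$ be a $p\times p$ matrix with entries in $\mathcal B_1$ such that
$\prod_i(N-g_i)=0$. There are integers $n_i\geq0$ with sum $p$ and a homogeneous
$\sigma\neq0$ of degree at most $p(q-1)$ such that $(\tr N-\sum_in_ig_i)\sigma=0$.
\end{lemma}

\begin{proof}
In i), let $M=\mathcal B[z]/(\chi)$, let $N$ be multiplication by $z$, so that
$\tr N=m$, and let $e=1$. In ii), let $M=\mathcal B^p$ and $\sigma_0=1$, and let
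$e$ run through the standard basis. In both cases put
$v_{e,i}=\prod_{h<i}(N-g_h)e$. Then
\[
Nv_{e,i}=g_iv_{e,i}+v_{e,i+1},\qquad v_{e,q+1}=0 .
\]
Identify $\bigwedge^pM$ with $\mathcal B$ by the basis $1,z,\dots,z^{p-1}$ or by
the standard basis. Some exterior product of $p$ of the vectors $v_{e,i}$ equals
$1$. Among all such products $\sigma$ with $\sigma\sigma_0\neq0$, choose one whose
indices $i_1,\dots,i_p$ have the largest sum. Acting on $\bigwedge^pM$ as a
derivation, $N$ is multiplication by $\tr N$. Therefore
$(\tr N-\sum_hg_{i_h})\sigma$ is a sum of products with a larger sum of indices,
and $\sigma_0$ annihilates it.

In i) the indices are distinct, and $\sigma$ has degree
$\sum_h(i_h-1)-p(p-1)/2\leq p(q-p)$. In ii) it has degree
$\sum_h(i_h-1)\leq p(q-1)$.
\end{proof}

\section{Factors of a law of bounded rank}

We compare two laws through the logarithm of the quotient of their Laplace
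transforms. Its gradient is, up to sign, the difference of their mean functions.

\subsection{Gradients of bounded rank}

We start with a known fact (see Hartman and Nirenberg (1959)).

\begin{lemma}\label{HN}
Let $f$ be analytic on a convex open subset $O$ of a Euclidean space, and suppose
that its Hessian has maximal rank at $y$. Then $\nabla f$ is constant on
$O\cap(y+\ker\nabla^2f(y))$.
\end{lemma}

\begin{proof}
Near $y$, the map $\nabla f$ is a submersion onto a submanifold. Along the fibre
through $y$, the range of the Hessian is the tangent space of this submanifold at
$\nabla f(y)$, so it is constant. By symmetry the kernel is constant too. The
kernel is the tangent space of the fibre, which is therefore open in
$y+\ker\nabla^2f(y)$. Analytic continuation completes the proof.
\end{proof}

For an analytic function $w$ on $\cP$, we call $\theta$ \emph{generic} if both the
matrix $\nabla w$ and the Hessian of $w$ have maximal rank at $\theta$. Generic
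points are dense.

\begin{lemma}\label{leaf}
Let $w$ be analytic on $\cP$, and let $r$ be the maximal rank of $\nabla w$.

i) If $\theta$ is generic and $K=\ker\nabla w(\theta)$, then $w$ and $\nabla w$ are
constant on $\cP\cap(\theta+\cS(K))$.

ii) There is a subspace $K_0$ of codimension $r$ such that
$\alpha_{K_0}=\alpha'_{K_0}$ for all laws $\alpha,\alpha'$ with
$\log(L_{\alpha'}/L_\alpha)=w$.
\end{lemma}

\begin{proof}
i) Each $\xi\in K$ extends near $\theta$ to a smooth field of vectors in
$\ker\nabla w$. Differentiating $\xi^T(\nabla w)\xi=0$, we find that $\xi\xi^T$ is
in the kernel of the Hessian at $\theta$. These matrices span $\cS(K)$, so
Lemma~\ref{HN} shows that $\nabla w$ is constant on the stated set. Its value is
orthogonal to $\cS(K)$, so $w$ is constant as well.

ii) By i), the laws $(\alpha^\theta)_K$ and $(\alpha'^\theta)_K$ have the same
Laplace transform. Let $\theta\to0$ through generic points in such a way that $K$
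converges in the Grassmannian, and take for $K_0$ the limit.
\end{proof}

\subsection{Factors up to a bounded codimension}

For $k\geq1$, put $b_k=2k^2(2^k+1)$.

\begin{theorem}\label{classes}
Let $\mu$ be a law of rank at most $k$. There are factors $\nu_1,\dots,\nu_p$ of
$\mu$, with $p\leq2^k$, such that every factor $\nu$ of $\mu$ satisfies
$\nu_K=(\nu_a)_K$ for some $a$ and some subspace $K$ of codimension at most $b_k$.
\end{theorem}

Call two laws $\nu,\nu'$ \emph{close} if $\rk(m_\nu-m_{\nu'})\leq b_k$ on $\cP$.
We deduce the theorem from a proposition which will be used again.

\begin{prop}\label{close}
Among any $2^k+1$ factors of a law of rank at most $k$, two are close.
\end{prop}

\begin{proof}
Let $\mu$ be the law and $\nu_a$ the factors, and fix $\theta\in\cP$. By adjoining
one root at a time to $R$, we obtain a graded algebra $\mathcal B$ in which
\[
z^kc_\mu(1/z)=\prod_{i=1}^k(z-g_i),\qquad g_i\in\mathcal B_1 .
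\]
It is a free $R$-module with a homogeneous basis of nonnegative degrees.
Consequently Lemma~\ref{lefschetz}~i) also holds for $\sigma\in\mathcal B_d$.

Put $g_{k+1}=\dots=g_{2k}=0$. By \eqref{degree}, the polynomial
$z^kc_{\nu_a}(1/z)=z^k-m_{\nu_a}z^{k-1}+\cdots$ divides $\prod_{i\leq2k}(z-g_i)$.
Apply Lemma~\ref{chevalley}~i) to these polynomials in turn, taking for $\sigma_0$
the product of the elements already found. This gives a homogeneous $\sigma\neq0$
of degree at most $k^2(2^k+1)$ and sets $I_a\subset\{1,\dots,k\}$ with
\[
\Big(m_{\nu_a}-\sum_{i\in I_a}g_i\Big)\sigma=0\quad\text{for all }a .
\]
Two of the sets coincide, say $I_a=I_{a'}$. Then
$(m_{\nu_a}-m_{\nu_{a'}})\sigma=0$, so this difference has rank at most $b_k$ at
$\theta$. By Remark~\ref{analytic}, one pair serves for all $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{classes}]
Take a maximal family of factors no two of which are close. It has at most $2^k$
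members, and every factor is close to one of them. Now apply Lemma~\ref{leaf}~ii).
\end{proof}

\subsection{The determinant attached to two laws}\label{determinant}

Let $\alpha\neq\alpha'$ be laws of rank at most $j$, and let
$w=\log(L_{\alpha'}/L_\alpha)$. The maximal rank $r$ of $\nabla w$ is at least $1$.
Fix a generic point $\theta$. Let $E$ be the range of $\nabla w(\theta)$, let
$K=E^\perp$, and let $\delta$ be the invertible restriction of $\nabla w(\theta)$
to $E$. On the convex set $\Omega=\{P\in\cS(K):\theta+P\in\cP\}$, put
\[
\ell(P)=L_\alpha(\theta+P)/L_\alpha(\theta).
\]
This is the Laplace transform of $(\alpha^\theta)_K$. By Lemma~\ref{leaf}, it is
unchanged when $\alpha$ is replaced by $\alpha'$. Let $\cM=\mathrm{Hom}(E,K)$, with
$\langle B,B'\rangle=\tr(B^TB')$. For $P\in\cS(K)$, define a symmetric endomorphism
of $\cM$ by
\[
T(P)B=PB\delta^{-1}.
\]

\begin{prop}\label{key}
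There are symmetric endomorphisms $H_P$ of $\cM$, $P\in\Omega$, such that the
polynomial $D(P)=\det(1-H_0T(P))$ has the following properties.

i) For $P\in\Omega$ and $Q\in\cS(K)$, we have $D(P)>0$ and
$D(P+Q)=D(P)\det(1-H_PT(Q))$.

ii) At each $P\in\Omega$, there is a $2r\times2r$ matrix $N$ with entries in
$R_1(K)$ such that
\[
\det(1-tN)=c_{1/D}(t)\qquad\text{and}\qquad\chi(N)=0,\quad\text{where }
\chi(z)=z^jc_\ell(1/z).
\]
Both $H_P$ and $N$ depend only on $w$, $\theta$ and $P$.

iii) At each $P\in\Omega$, we have $\deg c_{D\ell^{2r}}\leq2r(j-1)$.

iv) If $\alpha$ and $\alpha'$ have all exponential moments, then the entire
function $\ell$ vanishes at every complex zero of $D$.
\end{prop}

\begin{proof}
i) Use block matrices on $E\oplus K$. By Lemma~\ref{leaf}~i), there is a symmetric
$H_P$, analytic in $P\in\Omega$, such that
\begin{equation}\label{expansion}
w\left(\theta+\begin{pmatrix}A&B^T\\B&P\end{pmatrix}\right)
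=w(\theta)+\tr(\delta A)+\langle B,H_PB\rangle+O(|A|^2+|A||B|+|B|^3).
\end{equation}
Take $A=0$ and $B$ small. The gradient $G$ of $w$ has the blocks
$G_{EE}=\delta+O(|B|)$ and $G_{KE}=H_PB+O(|B|^2)$. Since $\rk G\leq r$, we have
$G_{KK}=G_{KE}G_{EE}^{-1}G_{KE}^T$. The terms of order two in $B$ give the Riccati
equation
\[
dH_P=H_P\,T(dP)\,H_P .
\]
The function $Z=(1-H_0T(P))H_P-H_0$ satisfies $dZ=Z\,T(dP)H_P$ and vanishes at $0$,
so it is zero. It follows that $(1-H_0T(P))(1+H_PT(P))=1$. Thus $D$ does not vanish
on $\Omega$, and $H_P=(1-H_0T(P))^{-1}H_0$. This proves i), and it also gives, for
small $Q$,
\begin{equation}\label{series}
H_{P+Q}=\sum_{d\geq0}(H_PT(Q))^dH_P,\qquad d\log D=-\tr(H_PT(dP)).
\end{equation}

ii) Choose an orthonormal basis adapted to $E\oplus K$. Let $\Phi$ be the
$n\times2$ matrix with rows $(\varphi_a,\psi_a)$, and let $\Phi_E$, $\Phi_K$ be its
two blocks of rows. Then
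\[
\Psi=\Phi J\Phi^T,\qquad J=\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
For a $2\times r$ matrix $y$ and for $B\in\cM$, with entries in $\Lambda$, put
\[
U_1y=H_P(\Phi_KJy),\qquad U_2B=\Phi_K^TB\delta^{-1},\qquad N=U_2U_1 .
\]
The matrices of $U_1$ and $U_2$ have entries linear in the generators of $\Phi_K$.
So $N$ has entries in $R_1(K)$, and anticommutation gives
$\tr(U_1U_2)^d=-\tr N^d$ for $d\geq1$. Since $U_1U_2=H_PT(\Phi_KJ\Phi_K^T)$, part i)
yields
\[
c_D(t)=\det(1-tU_1U_2)=\det(1-tN)^{-1}.
\]

On $2\times r$ matrices, consider the form $\beta(y,y')=\tr(y^TJy'\delta)$. For
real arguments it is alternating and nondegenerate. The form
\[
\beta(y,Ny')=-\langle\Phi_KJy,H_P(\Phi_KJy')\rangle
\]
is also alternating in the real arguments $y,y'$, because $H_P$ is symmetric and
the entries of $\Phi_K$ anticommute. Hence $N$ is self-adjoint for $\beta$, and
$\beta(y,N^dy')$ is alternating for every $d$.

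Let $\mathcal J$ be the ideal of $\Lambda$ generated by the entries of $\Phi_E$,
and let $W=w(\theta+P+t\Psi)-w(\theta)$. In \eqref{expansion} replace $P$ by
$P+Q$, use \eqref{series}, and substitute
\[
A=t\Phi_EJ\Phi_E^T,\qquad B=t\Phi_KJ\Phi_E^T,\qquad Q=t\Phi_KJ\Phi_K^T .
\]
The remainder falls in $\mathcal J^3$. Moreover $B^T=t\Phi_EJ\Phi_K^T$ and
$(H_PT(Q))^dH_PB=t^{d+1}U_1N^d\Phi_E^T$. Therefore
\[
W\equiv\sum_{d\geq0}t^{d+1}\beta(\Phi_E^T,N^d\Phi_E^T)\pmod{\mathcal J^3},
\]
the term $d=0$ being $\tr(\delta A)$. At the point $\theta+P$ we have
$c_{\alpha'}=c_\alpha e^W$, $W\in\mathcal J^2$ and $c_\alpha\equiv c_\ell$ modulo
$\mathcal J$. Thus
\[
c_{\alpha'}-c_\alpha\equiv c_\ell W\pmod{\mathcal J^3}.
\]
The left side has degree at most $j$ in $t$. The coefficient of $t^{j+1}$ on the
right is $\beta(\Phi_E^T,\chi(N)\Phi_E^T)$, which is exactly quadratic in $\Phi_E$
and so must vanish. The entries of $\Phi_E$ are independent anticommuting
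generators, and the form $\beta(y,\chi(N)y')$ is alternating. Hence this form is
zero, and $\chi(N)=0$.

iii) Since $\chi(N)=0$, the matrix $c_\ell(t)(1-tN)^{-1}$ has degree at most $j-1$
in $t$. Its determinant is $c_\ell^{2r}c_D$.

iv) The function $L_{\alpha'}/L_{\alpha'}(\theta)-L_\alpha/L_\alpha(\theta)$ is
entire. By \eqref{expansion} with $A=0$, its term of order two in $B$ is
$\ell(P)\langle B,H_PB\rangle$. So $\ell(P)H_P$ is entire, and so is $\ell\,dD/D$
by \eqref{series}. If $D(P_0)=0$, the logarithmic derivative of the nonzero
polynomial $s\mapsto D(sP_0)$ has a pole at $s=1$. This forces $\ell(P_0)=0$.
\end{proof}

We also need a property of every determinant of this form. Let $H$ be a symmetric
endomorphism of $\cM$. For $\xi\in K$, define $\iota_\xi:E\to\cM$ by
$\iota_\xi e=\xi e^T$, so that $T(\xi\xi^T)=\iota_\xi\delta^{-1}\iota_\xi^T$. The
subspace
\[
K_\xi=\{\eta\in K:\iota_\xi^TH\iota_\eta=0\}
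\]
has codimension at most $r^2$ in $K$. For $Q\in\cS(K_\xi)$, we have
\begin{equation}\label{orth}
T(\xi\xi^T)\,H\,T(Q)=T(Q)\,H\,T(\xi\xi^T)=0,
\end{equation}
and consequently
\begin{equation}\label{split}
\det\big(1-HT(s\xi\xi^T+Q)\big)=\det\big(1-HT(s\xi\xi^T)\big)\det\big(1-HT(Q)\big).
\end{equation}

\subsection{The number of factors}

A law carried by a half-line may have infinitely many factors. To count factors
exactly, we must therefore exclude laws with a part confined to a small subspace.

\begin{definition}
A subset of $\bP$ is \emph{$(k,C)$-spread} if, for every subspace $K$ of
codimension at most $C$, it contains a matrix $x$ with $\rk x_K=k$.
\end{definition}

For instance, if $n\geq k+C$, every nonempty open subset of the manifold of
positive semidefinite matrices of rank $k$ is $(k,C)$-spread. Put $C_k=6kb_k^3$. No
attempt is made to optimize $b_k$ or $C_k$.

\begin{theorem}\label{finite}
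Let $\mu$ be a law of rank $k\geq1$ which satisfies one of the following
conditions:

a) $\mu$ has all exponential moments, and its support is $(k,C_k)$-spread;

b) the set of atoms of $\mu$ is $(k,C_k)$-spread.

\noindent Then $\mu$ has at most $2^k$ factors.
\end{theorem}

For case a), we first show that light tails force $D$ to be degenerate.

\begin{lemma}\label{light}
Under the hypothesis of Proposition~\ref{key}~iv), the matrix $\nabla\log D$ has
rank at most $2jr^3$ on $\Omega$.
\end{lemma}

\begin{proof}
Fix $P\in\Omega$ and take $H=H_P$. Choose vectors $\xi_1,\xi_2,\dots$ in $K$, for
as long as possible, such that
\[
\xi_b\in\bigcap_{a<b}K_{\xi_a},\qquad\tr\big(HT(\xi_b\xi_b^T)\big)\neq0 .
\]
If the process stops after at most $jr$ steps, then by \eqref{series} the quadratic
form $\nabla\log D(P)$ vanishes on a subspace of codimension at most $jr^3$. The
lemma then follows from \eqref{compress}.

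Suppose that $jr+1$ vectors have been found. Each $HT(\xi_b\xi_b^T)$ has a nonzero
eigenvalue, so there is $s_b\in\C$ such that $Z_b=HT(s_b\xi_b\xi_b^T)$ fixes a
nonzero vector $v_b$. By \eqref{orth}, $Z_aZ_b=0$ for $a\neq b$, and thus
$Z_av_b=0$. The $v_b$ are therefore linearly independent and fixed by $\sum_aZ_a$.
With $P_1=\sum_bs_b\xi_b\xi_b^T$, the kernel of $1-HT(P_1)$ has dimension greater
than $jr$.

If $Q\in\cS(K)$ has rank at most $j$, then $T(Q)$ has rank at most $jr$. Hence
$D(P+P_1+Q)=0$, and $\ell(P+P_1+Q)=0$. Consider the complex measure
\[
\lambda(dx)=e^{-\tr((P+P_1)x)}(\alpha^\theta)_K(dx)
\]
and its moment tensors $M_d=\int x^{\otimes d}\lambda(dx)$. Replacing $Q$ by $sQ$
and expanding in $s$, we get $\langle Q^{\otimes d},M_d\rangle=0$ for all $d$,
whenever $\rk Q\leq j$. The conjugate measure $\overline\lambda$ is carried by such
matrices $Q$. Integration against $\overline\lambda(dQ)$ gives $\|M_d\|^2=0$. Thus
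all the Taylor coefficients of the entire function $\ell$ vanish at $P+P_1$, which
contradicts $\ell(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}]
Suppose that there are more than $2^k$ factors. By Proposition~\ref{close}, two
distinct factors $\alpha,\alpha'$ are close. We may assume that
$j=\rk\alpha\geq\rk\alpha'$, so that $1\leq j\leq k$. We use the notation of
Section~\ref{determinant}, where now $r\leq b_k$. Let $X$ be the support of
$\alpha$ in case a), and its set of atoms in case b).

We first check that $X$ is $(j,C_k-k)$-spread. Write $\mu=\alpha*\gamma$, and fix
$x_0\in\supp\alpha$ of rank $j$. By \eqref{add}, $\rk\gamma_{\ker x_0}\leq k-j$.
Let $F$ have codimension at most $C_k-k$, and let $F'=F\cap\ker x_0$. The support
of $\mu$ is the closure of $\supp\alpha+\supp\gamma$, and every atom of $\mu$ is a
sum of atoms of $\alpha$ and $\gamma$. So the hypothesis gives $x\in X$ and
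$y\in\supp\gamma$ with $\rk(x+y)_{F'}=k$. Then $\rk x_{F'}\geq j$, and hence
$\rk x_F=j$.

Using this repeatedly with \eqref{add}, and noting that
$k+2rj+r+2jr^3\leq C_k$, we obtain:
\begin{equation}\label{full}
\text{if }\codim F\leq r+2jr^3,\text{ there are }x_1,\dots,x_{2r}\in X
\text{ with }\rk\Big(\sum_ax_a\Big)_F=2rj .
\end{equation}

\emph{Case a).} By Lemma~\ref{light} and Lemma~\ref{leaf}~i), there are
$P\in\cP(K)$ and a subspace $F$ of codimension at most $2jr^3$ in $K$ such that $D$
is constant on $P+\cS(F)$. Restrict Proposition~\ref{key}~iii) to $F$. By
\eqref{degree}, the convolution power of order $2r$ of $(\alpha^{\theta+P})_F$ has
rank at most $2r(j-1)$. This contradicts \eqref{full}.

\emph{Case b).} Let $\lambda$ be the law with Laplace transform $\ell^{2r}$, and
let $q=2rj$. By \eqref{full}, $\lambda$ has an atom $x_*$ of rank $q$. Let $D_*$ be
the homogeneous part of $D$ of highest degree $h$. The coefficient of $t^q$ in
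$D(P+t\Psi)\exp(-tx)$, computed in $R(K)$, is a polynomial
\[
G(x,P)=D_*(P)(-x)^q/q!+\text{terms of degree less than $h$ in $P$}.
\]
Proposition~\ref{key}~iii) gives $\int G(x,P)e^{-\tr(Px)}\lambda(dx)=0$ on
$\cP(K)$, and hence on $\cP(K)+i\cS(K)$. Choose $Y\in\cS(K)$ with $D_*(Y)\neq0$,
put $P=\Pi_K+isY$, and divide by $s^h$. We find that
\[
\int x^q\,e^{-\tr x}\,e^{-is\tr(Yx)}\lambda(dx)\longrightarrow0
\qquad(s\to+\infty).
\]
Multiply by $e^{is\tr(Yx_*)}$ and take the mean over $s\in[0,S]$ as $S\to\infty$.
The integral of $x^qe^{-\tr x}\lambda(dx)$ over the set $\{\tr(Yx)=\tr(Yx_*)\}$ is
then zero. This is impossible, because the sum of the principal minors of order
$q$ is nonnegative on $\bP$ and positive at the atom $x_*$.
\end{proof}

\begin{example}\label{exchange}
For $a>0$, let $\rho_a$ be the law of $uu^T$, where the law of $u$ is the standard
Gaussian law on $\R^n$ weighted by $|\langle u,e_1\rangle|^{2a-1}$ and normalized.
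This is a Riesz law of rank one. With $\Sigma=(1+2\theta)^{-1}$, we have
\[
L_{\rho_a}(\theta)=(\det\Sigma)^{1/2}\,\Sigma_{11}^{\,a-1/2}.
\]
For every $a\in\,]0,1[$, the product $\rho_a*\rho_{1-a}$ is therefore the Wishart
law with two degrees of freedom. Its support is $(2,n-2)$-spread and its Laplace
transform is finite near $0$, yet it has a continuum of factors. So in condition a)
it does not suffice to have some exponential moment.
\end{example}

\section{Sums of independent matrices of rank one}

We now drop all assumptions on tails and atoms, and we identify the factors when
$\mu$ is a convolution of laws of rank at most one.

Let $u_1,\dots,u_k$ be independent random vectors in $\R^n$. Multiplying $u_i$ by
an independent random sign does not change $u_iu_i^T$, so there is no loss in
assuming that $u_i$ is \emph{symmetric}, that is, has the law of $-u_i$. The law
$\mu_i$ of $u_iu_i^T$ then determines that of $u_i$. For $I\subset\{1,\dots,k\}$,
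let $\mu_I$ be the law of the partial sum $\sum_{i\in I}u_iu_i^T$. Gaussian laws
are centred and are allowed to be degenerate.

\begin{theorem}\label{main}
Let $u_1,\dots,u_k$ be independent symmetric random vectors in $\R^n$, and let
$\nu,\nu'$ be laws such that $\nu*\nu'=\mu_1*\dots*\mu_k$.

i) There are a set $I$ and a subspace $K_0$ of codimension at most $2k^2$ such that
$\nu_{K_0}=(\mu_I)_{K_0}$ and $\nu'_{K_0}=(\mu_{I^c})_{K_0}$.

ii) If $\nu$ is none of the laws $\mu_I$, then at least one of the following holds:

\quad a) some $u_i$ lies almost surely in a subspace of dimension at most $3k^2$;

\quad b) there are $i\neq i'$ and a subspace $F$ of codimension at most $11k^5$ such
that $\Pi_Fu_i$ and $\Pi_Fu_{i'}$ have the same Gaussian law.
\end{theorem}

The Gaussian law will be recognized by means of the next lemma. In it, $K$, $E$,
$r=\dim E$, $\cM$ and $T$ are of the kind described in Section~\ref{determinant},
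and $H$ is any symmetric endomorphism of $\cM$.

\begin{lemma}\label{gauss}
Let $v_1,\dots,v_p$, with $p\leq k$, be symmetric random vectors in $K$ such that
the Laplace transform $\ell_a$ of $v_av_a^T$ is finite near $0$. Suppose that the
matrices $g_a=\E\,v_av_a^T$ have pairwise differences of rank greater than
$2r^2+2k$, and that
\[
\prod_a\ell_a(P)^{n_a}=\det(1-HT(P))^{-1}
\]
near $0$, for some integers $n_a\geq0$. If $n_a>0$, then $v_a$ has a Gaussian
projection on a subspace of codimension at most $2r^2+2$ in $K$.
\end{lemma}

\begin{proof}
Fix $\xi\in K$. For small $s$, let $g_a(s)$ be the restriction to $K_\xi$ of
$-\nabla\log\ell_a(s\xi\xi^T)$. By \eqref{split}, the polynomial
$\prod_a(1-tg_a(s))^{n_a}\in R(K_\xi)[t]$ does not depend on $s$. Taking its
logarithm and differentiating in $s$, we get
\[
\sum_ag_a(s)^d\,n_ag_a'(s)=0\qquad(d\geq0).
\]
By \eqref{compress}, the differences of the $g_a(s)$ have rank greater than $2k$
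for small $s$. Lemma~\ref{lefschetz}~ii) gives $n_ag_a'(s)=0$.

Let $n_a>0$, and write $v=v_a$ and $g=g_a$. We have shown that
\[
\E\Big[e^{-s\langle v,\xi\rangle^2}\big(\langle v,\eta\rangle^2-\eta^Tg\eta\big)\Big]=0
\]
for $\eta\in K_\xi$ and small $s$. On expanding in $s$, we see that the exponential
may be replaced by any even power of $\langle v,\xi\rangle$, and hence by
$\cosh\langle v,\xi\rangle$. Consider the analytic function on $K$
\[
f(\xi)=\log\E\cosh\langle v,\xi\rangle-\tfrac12\,\xi^Tg\xi .
\]
For $\eta\in K_\xi$, the identity just obtained yields
\[
\eta^T\nabla^2f(\xi)\,\eta=
-\left(\frac{\E[\langle v,\eta\rangle\sinh\langle v,\xi\rangle]}
{\E\cosh\langle v,\xi\rangle}\right)^2 .
\]
This quadratic form vanishes on a subspace of codimension at most $r^2+1$ in $K$.
By \eqref{compress}, the Hessian of $f$ has rank at most $2r^2+2$ everywhere.

By Lemma~\ref{HN}, through a dense set of points $\xi$ there pass affine subspaces
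of codimension at most $2r^2+2$ on which $\nabla f$ is constant. Let $\xi\to0$ and
take a convergent subsequence of these subspaces. On the limit, which is a linear
subspace, $\nabla f=\nabla f(0)=0$, and so $f=0$. Since $v$ is symmetric, this means
that $\E e^{\langle v,\xi\rangle}=e^{\xi^Tg\xi/2}$ on that subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
i) At each $\theta\in\cP$, the polynomial $z^kc_\nu(1/z)$ divides
$z^k\prod_i(z-m_{\mu_i}(\theta))$. By Lemma~\ref{chevalley}~i) with $p=k$ and
$q=2k$, and by Lemma~\ref{lefschetz}~i), there is a set $I$ with
$\rk(m_\nu-m_{\mu_I})\leq2k^2$ at $\theta$. By Remark~\ref{analytic}, one set $I$
serves for all $\theta$. Put
\begin{equation}\label{w}
w=\log(L_\nu/L_{\mu_I})=\log(L_{\mu_{I^c}}/L_{\nu'}).
\end{equation}
Its gradient has maximal rank $r\leq2k^2$, and Lemma~\ref{leaf}~ii) gives $K_0$.

ii) Keep $I$, $w$, $r$ and $K_0$. Suppose that $\nu\neq\mu_I$ and that a) fails.

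\emph{Step 1: the ranks of the two factors.} Let $x\in\supp\nu$ and
$F=K_0\cap\ker x$. Then $\dim F^\perp\leq2k^2+k$. Since $2k^2+2k-1\leq3k^2$, we can
choose successively a point in the support of each $u_i$, $i\notin I$, so that these
points are linearly independent modulo $F^\perp$. Hence $\nu'_F=(\mu_{I^c})_F$ has
rank $k-|I|$, and \eqref{add} gives $\rk x\leq|I|$. Thus $\rk\nu\leq|I|$, and in the
same way $\rk\nu'\leq|I^c|$. As $\nu\neq\mu_I$, both $I$ and $I^c$ are nonempty. In
particular $k\geq2$.

\emph{Step 2: two expressions for $D$.} Fix a generic $\theta$, and use the
notation $K$, $D$, $N$ of Section~\ref{determinant}. For $P\in\Omega$ put
\[
\ell_i(P)=L_{\mu_i}(\theta+P)/L_{\mu_i}(\theta),\qquad g_i=-\nabla\log\ell_i .
\]
By \eqref{w} and Step 1, Proposition~\ref{key} applies to the pair $(\mu_I,\nu)$
with $j=|I|$, and to the pair $(\nu',\mu_{I^c})$ with $j=|I^c|$. The matrix $N$ is
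the same in both cases. At every $P$, we obtain
\[
\prod_{i\in I}(N-g_i)=0,\qquad\prod_{i\notin I}(N-g_i)=0,\qquad\tr N=\nabla\log D .
\]
Apply Lemma~\ref{chevalley}~ii), Lemma~\ref{lefschetz}~i) and
Remark~\ref{analytic}. There are integers $n_i\geq0$ with
$\sum_{i\in I}n_i=\sum_{i\notin I}n_i=2r$ such that the functions
\[
f_1=\log\Big(D\prod_{i\in I}\ell_i^{n_i}\Big),\qquad
f_2=\log\Big(D\prod_{i\notin I}\ell_i^{n_i}\Big)
\]
have gradients of rank at most $4r|I|$ and $4r|I^c|$, respectively, on $\Omega$.

\emph{Step 3: passage to a slice.} Call \emph{slice} a set $P'+\cP(K')$, where
$K'\subset K$ and the vertex $P'\in\cS(K)$ is positive semidefinite. By
Lemma~\ref{leaf}~i), an analytic function whose gradient has rank at most $\rho$ on
a slice is constant on a smaller slice. The dimension of $K'$ drops by at most
$\rho$, and the vertex moves as little as we please. Upper bounds for the rank of a
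gradient remain true on smaller slices.

Starting from $\cP(K)$, we first make $f_1$ and $f_2$ constant, at a cost of at
most $4rk$ in dimension. Then, as long as some quotient $\ell_i/\ell_{i'}$ is
nonconstant on the slice while its logarithm has a gradient of rank at most
$2r^2+2k$ throughout, we pass to a smaller slice on which it is constant. This
happens at most $k-1$ times.

On the final slice, put $i$ and $i'$ in the same class when $\ell_i/\ell_{i'}$ is
constant. After a further small displacement of the vertex $P'$ into the slice, the
matrices $g_i(P')_{K'}$ of distinct classes have differences of rank greater than
$2r^2+2k$. Let $\theta'=\theta+P'$. For a class $a$, the law
$(\mu_i^{\theta'})_{K'}$ is the same for all $i\in a$. Write it as the law of
$v_av_a^T$ with $v_a$ symmetric. Its mean is $g_a=g_i(P')_{K'}$, and its Laplace
transform $\ell_a$ is finite near $0$. Set
\[
n_a=\sum_{i\in a\cap I}n_i,\qquad n_a'=\sum_{i\in a\setminus I}n_i .
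\]
By Proposition~\ref{key}~i) and analytic continuation, for $Q\in\cS(K')$ near $0$
we have
\begin{equation}\label{two}
\prod_a\ell_a(Q)^{n_a}=\prod_a\ell_a(Q)^{n_a'}=\det(1-HT(Q))^{-1},
\end{equation}
where $H$ is the compression of $H_{P'}$ to $\mathrm{Hom}(E,K')$.

\emph{Step 4: conclusion.} By \eqref{two}, $\prod_a(1-tg_a)^{n_a-n_a'}=1$. Hence
$\sum_a(n_a-n_a')g_a^d=0$ for $d\geq1$. The same is true for $d=0$, since both
families of exponents have sum $2r$. Lemma~\ref{lefschetz}~ii) gives $n_a=n_a'$.
Choose a class with $n_a>0$. It contains an index $i\in I$ and an index
$i'\notin I$. By Lemma~\ref{gauss}, there is a subspace $F\subset K'$ such that
$(\mu_i^{\theta'})_F=(\mu_{i'}^{\theta'})_F$ is the law of $vv^T$ for a Gaussian
vector $v$. As $r\leq2k^2$ and $k\geq2$, the codimension of $F$ in $V$ is at most
\[
r+4rk+(k-1)(2r^2+2k)+2r^2+2\leq8k^5+8k^3+4k^2\leq11k^5 .
\]

The point $\theta'$ can be taken arbitrarily close to $0$. Choose a sequence
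$\theta'\to0$ along which $i$, $i'$ and $\dim F$ are fixed and $F$ converges. A weak
limit of centred Gaussian laws is a centred Gaussian law, so b) holds for the limit
of $F$.
\end{proof}

\begin{cor}\label{unique}
Let $u_1,\dots,u_k$ be independent symmetric random vectors, none of which has a
Gaussian projection, even a zero one, on a subspace of codimension at most $11k^5$.
Then the factors of $\mu=\mu_1*\dots*\mu_k$ are exactly the laws $\mu_I$.

Suppose further that $\mu=\nu_1*\dots*\nu_p$, where each law $\nu_a\neq\delta_0$
either has rank one or has no factor other than $\delta_0$ and itself. Then $p=k$,
and the $\nu_a$ are the $\mu_i$ up to order.
\end{cor}

\begin{proof}
The hypothesis excludes a) and b), which proves the first assertion. In particular
$\nu_1=\mu_I$ with $I\neq\emptyset$. If $|I|\geq2$, then $\mu_I$ has rank at least
two and has a proper factor other than $\delta_0$. Thus $\nu_1=\mu_i$ for some $i$.
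We cancel the positive function $L_{\mu_i}$ and conclude by induction on $k$.
\end{proof}

The corollary applies, for example, to bounded symmetric vectors whose supports
span $\R^n$, and to Student vectors with nonsingular scale, as soon as $n>11k^5$. If
$u_i$ is uniform on the sphere of radius $i$ and $n\geq k+C_k$, then $\mu$
satisfies condition a) of Theorem~\ref{finite} and has exactly $2^k$ factors. The
bound $2^k$ in that theorem is therefore attained.

Example~\ref{exchange} shows that alternative b) of Theorem~\ref{main} cannot be
omitted. Since b) requires two \emph{equal} Gaussian projections, the theorem also
determines all the factors of many Riesz laws on homogeneous cones.

\begin{example}
Let $\preceq$ be a partial order on $\{1,\dots,n\}$ for which each set
$I_{i\preceq}=\{h:i\preceq h\}$ is totally ordered. The positive definite matrices
which vanish at all incomparable pairs form a homogeneous cone. By the Bartlett
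decomposition (see Graczyk and Ishi (2014)), its Riesz laws with scalar scale are,
up to a dilation, the laws of the sums $\sum_{i\in A}u_iu_i^T$ of the following
form. The vector $u_i$ is supported by $I_{i\preceq}$, the square of its coordinate
$i$ has a gamma law, its other coordinates in $I_{i\preceq}$ are standard Gaussian,
and all these variables are independent.

Let $k=|A|$. Suppose that each set $I_{i\preceq}$, $i\in A$, has more than $3k^2$
elements, and that any two of them have a symmetric difference with more than
$22k^5$ elements. Then a) fails. The diagonal matrices
$\E\,u_iu_i^T-\E\,u_{i'}u_{i'}^T$ have rank greater than $22k^5$, so b) fails by
\eqref{compress}. Hence the only factors of such a Riesz law are the laws of the
partial sums of its Bartlett decomposition.
\end{example}

We end with the Wishart law, which shows that the codimension in
Theorem~\ref{main}~i) must be quadratic in $k$.

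\begin{example}
Let $k=j+l$ with $j\geq1$ and $l=2q\geq4$, and let $n\geq jl$. Identify a subspace
$E$ of dimension $jl$ isometrically with the complex $j\times q$ matrices, and let
$Z(x)$ be the matrix corresponding to $\Pi_Ex$. Define a linear map $\mathcal A$
from $\cS(V)$ to the Hermitian $j\times j$ matrices by
$\mathcal A(xx^T)=Z(x)Z(x)^*/l$. It sends the identity to the identity. As before,
put $\Sigma=(1+2\theta)^{-1}$.

Let $\nu$ be the law of $\sum_{a\leq j}x_ax_a^T$, where the standard Gaussian law
of $(x_1,\dots,x_j)$ is weighted by the mixed discriminant of the matrices
$\mathcal A(x_ax_a^T)$. The mixed discriminant is the polarization of the
determinant. It is multilinear, and nonnegative on positive semidefinite matrices.
Hence $\nu$ is a law and
\[
L_\nu(\theta)=(\det\Sigma)^{j/2}\det\mathcal A(\Sigma).
\]

Let $\nu'$ be the law of $\sum_{b\leq q}(y_by_b^T+y_b'y_b'^T)$, where the vectors
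are independent standard Gaussian vectors conditioned on
\[
\zeta=\sum_{b\leq q}\big(Z(y_b)+iZ(y_b')\big)e_b=0 .
\]
When the unconditioned vectors have covariance $\Sigma$, the vector $\zeta\in\C^j$
is circular Gaussian with covariance $2l\mathcal A(\Sigma)$. Its density at $0$ is
proportional to $1/\det\mathcal A(\Sigma)$. Therefore
\[
L_{\nu'}(\theta)=(\det\Sigma)^{l/2}/\det\mathcal A(\Sigma),
\]
and $\nu*\nu'$ is the standard Wishart law with $k$ degrees of freedom.

The mean of $\nu$ is $j\Pi_V+(2/l)\Pi_E$. Its restriction to a subspace is an
integer multiple of the identity only if that subspace is orthogonal to $E$. So
$\nu$ can agree with the law of a partial sum only on a subspace of codimension at
least $jl$. For $k\geq6$, we may choose $l$ with $|l-k/2|\leq1$, and then
$jl\geq k^2/4-1$.
\end{example}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
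\item Ananyan, T. and Hochster, M. (2020). Small subalgebras of polynomial rings and
Stillman's conjecture. \emph{J. Amer. Math. Soc.} 33.
\item Boutouria, I. and Hassairi, A. (2009). Riesz exponential families on
homogeneous cones. arXiv:0906.1892.
\item Casalis, M. and Letac, G. (1994). Characterization of the J{\o}rgensen set in
generalized linear models. \emph{Test} 3.
\item Dharamshi, A., Neufeld, A., Gao, L. L., Bien, J. and Witten, D. (2024).
Decomposing Gaussians with unknown covariance. arXiv:2409.11497.
\item Gindikin, S. G. (1975). Invariant generalized functions in homogeneous domains.
\emph{Funct. Anal. Appl.} 9.
\item Graczyk, P. and Ishi, H. (2014). Riesz measures and Wishart laws associated to
quadratic maps. \emph{J. Math. Soc. Japan} 66.
\item Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do
not change sign. \emph{Amer. J. Math.} 81.
\item Hassairi, A. and Lajmi, S. (2001). Riesz exponential families on symmetric
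cones. \emph{J. Theoret. Probab.} 14.
\item Ishi, H. (2000). Positive Riesz distributions on homogeneous cones.
\emph{J. Math. Soc. Japan} 52.
\item Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization
Problems in Mathematical Statistics}. Wiley.
\item Knutson, A. and Tao, T. (2003). Puzzles and (equivariant) cohomology of
Grassmannians. \emph{Duke Math. J.} 119.
\item Laksov, D. and Thorup, A. (2007). A determinantal formula for the exterior
powers of the polynomial ring. \emph{Indiana Univ. Math. J.} 56.
\item Letac, G. and Massam, H. (2011). Existence and non-existence of the non-central
Wishart distributions. arXiv:1108.2849.
\item L\'evy, P. (1948). The arithmetical character of the Wishart distribution.
\emph{Proc. Cambridge Philos. Soc.} 44.
\item Peddada, S. D. and Richards, D. St. P. (1991). Proof of a conjecture of
M.~L.~Eaton on the characteristic function of the Wishart distribution.
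\emph{Ann. Probab.} 19.
\item Shanbhag, D. N. (1974). An extension of L\'evy's result concerning
indecomposability of the Wishart distribution. \emph{Proc. Cambridge Philos. Soc.} 75.
\item Shanbhag, D. N. (1988). The Davidson--Kendall problem and related results on the
structure of the Wishart distribution. \emph{Austral. J. Statist.} 30A.
\end{list}}

\end{document}
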